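\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\law}{\operatorname{law}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\od}{\mathsf{od}}
\newcommand{\ud}{\mathsf{ud}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sK}{\mathsf K}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{The underdamped corrector is provably cheaper to equilibrate}
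\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The corrector of a score-based generative model is a Langevin diffusion driven by a learned vector field, which need not be a gradient. We study how many evaluations of a Lipschitz, strongly dissipative field on $\R^d$ are needed to sample the equilibrium of this diffusion to constant Wasserstein accuracy. For the underdamped diffusion, we give an algorithm that uses $\wt O(d^{3/13})$ evaluations, below the $d^{1/3}$ barrier for pathwise methods, and we prove that $\wt\Omega(d^{1/5})$ are necessary. For the overdamped diffusion, the same lower bound argument gives $\wt\Omega(d^{1/4})$. Thus momentum reduces the cost by a power of the dimension, compared with every algorithm for the overdamped problem.
\end{abstract}

\section{Introduction}

Predictor--corrector samplers~\cite{Song21} alternate between a reverse diffusion and a Langevin diffusion, both driven by an estimated score. Chen, Chewi, Lee, Li, Lu, and Salim~\cite{CCL23} analyzed such samplers with the probability flow ODE as the predictor. They obtained $O(d)$ dimension dependence with an overdamped corrector and $O(\sqrt d)$ with an underdamped one. Their explanation is one that is also familiar from log-concave sampling: momentum makes the trajectory differentiable, so the score can be evaluated less often.

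This is a comparison of two upper bounds, and it does not show that the overdamped diffusion is intrinsically more expensive. Indeed, samplers with rough trajectories were later shown to attain sublinear dimension dependence too~\cite{ZHH25}. Lower bounds for following a given Brownian path~\cite{CC80,CLW21} do not settle the matter either, since a sampler only has to produce the right law. Finally, if the driving field is a gradient, then the two diffusions have the same equilibrium, and no lower bound for sampling it can tell them apart.

However, the output of a neural network is generally not a gradient. The structural hypothesis placed on it in~\cite{CCL23} is Lipschitz continuity. For such a field, each diffusion has its own non-reversible equilibrium, which is specified only through the dynamics. This allows us to ask a question that does not refer to any discretization: \emph{given black-box access to the field, is the equilibrium of the underdamped corrector cheaper to reproduce than that of the overdamped corrector?}

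Standard methods do not answer it. The optimal pathwise discretization of the underdamped diffusion uses $d^{1/3}$ evaluations~\cite{SL19,CLW21}, which exceeds the overdamped lower bound that we prove. The known ways of going below $d^{1/3}$ without extra smoothness~\cite{CCLZ26,OAI26} are designed for fields that have a potential. We show that the answer is yes.

\subsection{Our contributions}

\begin{itemize}
\item We give a sampler for the underdamped equilibrium (Algorithm~\ref{alg}) whose $W_2$ error after $N$ queries is $\wt O(\sqrt d\,N^{-13/6})$. It requires neither a potential nor any smoothness beyond Lipschitz continuity.
\item We prove that every sampler for this equilibrium has error $\wt\Omega(\sqrt d\,N^{-5/2})$, for $N$ up to about $d^{1/4}$. The hard instances exploit the circulation that a non-conservative force sustains at equilibrium.
\item The same argument gives error $\wt\Omega(\sqrt d\,N^{-2})$ for the overdamped equilibrium, for $N$ up to about $d^{1/3}$. Since $13/6>2$, this separates the two problems.
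\end{itemize}

\begin{thm}[Informal]
Consider Lipschitz, strongly dissipative fields on $\R^d$ with a fixed condition number, and fix the $W_2$ accuracy. The worst-case numbers of queries needed to sample the underdamped and overdamped equilibria satisfy, up to logarithmic factors,
\[
d^{1/5}\ \lesssim\ N_{\ud}\ \lesssim\ d^{3/13}\ \ll\ d^{1/4}\ \lesssim\ N_{\od}\,.
\]
\end{thm}

Precise statements are in \S\ref{sec:results}. We do not determine the exact underdamped exponent. The theorem compares the costs of reproducing two equilibria, and it does not say which of them is closer to the data distribution.

\subsection{Related works}

The randomized midpoint method~\cite{SL19} has error of order $\sqrt d\,N^{-3/2}$, and Cao, Lu, and Wang~\cite{CLW21} proved that this order is optimal for pathwise approximation. For gradients of well-conditioned convex potentials, high accuracy is attainable with $\wt O(d^{1/3})$ queries~\cite{CCRZ26}, constant $W_2$ accuracy with $\wt O(d^{1/6})$ queries~\cite{CCLZ26}, and constant total variation accuracy with $d^{o(1)}$ queries~\cite{OAI26}. See~\cite{ZS26} for a subpolynomial lower bound. Our $d^{1/5}$ bound shows that the rate of~\cite{CCLZ26} cannot extend to non-conservative forces. A different problem, in which accurate scores are available at all noise levels, has complexity $\wt\Theta(\sqrt d)$~\cite{XP26,CCC26}.

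The closest work in technique is~\cite{CCLZ26}. It uses Picard iteration, Chebyshev quadrature, and the principle that a centered perturbation of a Gaussian changes its law only at second order. We use the same ingredients, but without a potential we have no smoothed target to integrate. Our form of the second-order principle is a martingale embedding in the spirit of~\cite{EMZ20}. We also use local error analysis~\cite{MT21}, randomized multilevel estimators~\cite{Gil08,RG15}, and, for the lower bounds, an inequality of Vyb\'iral~\cite{Vyb20}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Corrector dynamics}

Let $b:\R^d\to\R^d$ be a vector field, and let $B$ be a standard Brownian motion.

\paragraph{Overdamped Langevin.} This is the diffusion $\D X_t=b(X_t)\,\D t+\sqrt2\,\D B_t$. We denote its invariant law by $\pi^{\od}_b$.

\paragraph{Underdamped Langevin.} Fix a friction $\gamma>0$. Write $z=(x,v)$, $Az=(v,-\gamma v)$, and $\iota v=(0,v)$. The process $Z=(X,V)$ solves
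\begin{equation}\label{eq:uld}
\D Z_t=\bigl(AZ_t+\iota\, b(X_t)\bigr)\,\D t+\sqrt{2\gamma}\,\iota\,\D B_t\,.
\end{equation}
We denote its semigroup by $P_t$, its invariant law by $\pi$, and the position marginal of $\pi$ by $\pi_b^{\ud}$.

\subsection{Randomized quadrature}

Let $h>0$, let $H$ be a multiple of $h$, and let $p$ be a positive integer. We divide time into \emph{windows} $\mathsf W_j=[jH,(j+1)H)$, and each window into \emph{cells} of length $h$. On each cell $I$, let $\cI f$ be the polynomial of degree less than $p$ that interpolates $f$ at the $p$ Chebyshev points. Let $\tau_I$ be an independent uniform point of $I$, which we call a \emph{random node}.

Set $T_j=(j+3)H$ and $K_j(s)=e^{A(T_j-s)}\iota$. Under the linear flow, a force $f$ acting during $\mathsf W_j$ contributes $I_jf=\int_{\mathsf W_j}K_jf\,\D s$ to the state at time $T_j$. We approximate this by
\[
Q_jf=\sum_{I\subset \mathsf W_j}\Bigl(\int_IK_j\,\cI f\,\D s+h\,K_j(\tau_I)\,(f-\cI f)(\tau_I)\Bigr)\,,\qquad\text{with error}\qquad E_jf=Q_jf-I_jf\,.
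\]

\section{Results}\label{sec:results}

\subsection{Assumptions}

\begin{asm}[Lipschitz field]\label{a1}
The field $b$ is $1$-Lipschitz, and $|b(0)|\le\sqrt d$.
\end{asm}

\begin{asm}[dissipativity]\label{a2}
For a given $\alpha\in(0,1]$ and all $x,x'$, we have $\langle b(x)-b(x'),x-x'\rangle\le-\alpha\,|x-x'|^2$. The friction satisfies $\gamma^2\ge4/\alpha$.
\end{asm}

The value $1$ of the Lipschitz constant is a choice of units. For $b=-\nabla U$, the conditions on increments of $b$ say that $U$ is smooth and strongly convex. The condition on $\gamma$ makes~\eqref{eq:uld} contractive. Throughout, $\alpha$ and $\gamma$ are fixed, and the constants in $\lesssim$, $O(\cdot)$, $c$, and $C$ depend only on them.

An \emph{$N$-query algorithm} is a randomized procedure that evaluates $b$ at no more than $N$ adaptively chosen points. Its other computation is unrestricted. For $\star\in\{\od,\ud\}$, define
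\[
\err^\star(N,d)=\inf_{N\text{-query algorithms}}\ \sup_b\ W_2\bigl(\law(\text{output}),\pi_b^\star\bigr)\,,
\]
where $b$ ranges over the fields satisfying Assumptions~\ref{a1} and~\ref{a2}.

\subsection{Algorithm}\label{sec:alg}

Given a small step size $h$ and sufficiently large constants $C_1,C_2,C_3$, set
\begin{equation}\label{eq:params}
\begin{gathered}
k=\lceil3\log_2(1/h)\rceil\,,\qquad p=2k\,,\qquad t_0=C_1h^{1/3}\,,\qquad H=h\,\lceil C_2\,p\,t_0/h\rceil\,,\\
L=\lceil\log_2(1/H)\rceil\,,\qquad M=\lceil C_3\log(1/h)/H\rceil\,.
\end{gathered}
\end{equation}
Let $G$ solve~\eqref{eq:uld} with $b=0$ and $G_0=0$. This Gaussian process can be sampled exactly at any finite set of times. The algorithm computes one vector $\wh q_j\in\R^{2d}$ for each window. For $t\in\mathsf W_j$, put
\[
\underline t=\max\{j-2,0\}\,H\,,\qquad Y_t=G_t+\sum_{0\le i\le j-3}e^{A(t-T_i)}\,\wh q_i\,,
\]
and define a path $\wt Z=(\wt X,\wt V)$ by
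\begin{equation}\label{eq:virtual}
\wt Z_t=Y_t+\int_{\underline t}^te^{A(t-s)}\iota\,b(\wt X_s)\,\D s\,.
\end{equation}
This path uses the computed values for the distant past and the exact integral for the recent past. We never compute it exactly.

The \emph{level-$l$ approximation} $Z^{j,l}=(X^{j,l},V^{j,l})$ of $\wt Z$ on $\mathsf W_j$ is obtained by starting from the path $Y$ and applying three times the map
\begin{equation}\label{eq:picard}
Z\ \longmapsto\ \Bigl(Y_t+\int_{\underline t}^te^{A(t-s)}\iota\,b(X_{[s]})\,\D s\Bigr)_t\,.
\end{equation}
Here time is divided into intervals of length $h_l=2^{-l}h$, one uniform point is drawn in each, and $[s]$ is the point in the interval containing $s$. These points are drawn afresh for each $j$, each $l$, and each application of the map. Only the last seven windows are involved, so $O(2^lH/h)$ queries determine $Z^{j,l}$ on all of $\mathsf W_j$. Another $(p+1)H/h$ queries give
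\[
q_j^l=Q_j\,b(X^{j,l})\,.
\]
All levels use the same random nodes $\tau_I$.

\begin{alg}[Underdamped Langevin with delayed quadrature]\label{alg}\leavevmode
\begin{enumerate}
\item Draw independent $\chi_{j,l}\sim\mathrm{Bernoulli}(2^{-l})$ for $0\le j<M$ and $1\le l\le L$.
\item If $\sum_j\chi_{j,l}>2^{1-l}M$ for some $l$, return $0$.
\item For $j=0,\dots,M-1$, compute the following, evaluating only the terms with non-zero coefficients:
\[
\wh q_j=q_j^0+\sum_{l=1}^L2^l\chi_{j,l}\,(q_j^l-q_j^{l-1})\,.
\]
\item Return $Z^{M,L}_{MH}$.
\end{enumerate}
\end{alg}

\subsection{Convergence guarantees and lower bounds}

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $d\ge1$ and $h\le c$, Algorithm~\ref{alg} makes $O(h^{-1}\log^2(1/h))$ queries, and its output law $\wh\pi$ satisfies
\[
W_2(\wh\pi,\pi)\lesssim\sqrt d\,h^{13/6}\,\bigl(\log(1/h)\,\log\log(1/h)\bigr)^2\,.
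\]
In particular, $\err^{\ud}(N,d)\lesssim\sqrt d\,N^{-13/6}\log^7N$ for all $N\ge2$.
\end{thm}

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\alpha\le1/4$ and $d\ge C$. Then
\begin{align*}
\err^{\ud}(N,d)&\gtrsim\frac{\sqrt d}{N^{5/2}\log N}&&\text{for }2\le N\le d^{1/4}/\log d\,,\\
\err^{\od}(N,d)&\gtrsim\frac{\sqrt d}{N^{2}\log N}&&\text{for }2\le N\le d^{1/3}/\log d\,.
\end{align*}
\end{thm}

Solving for $N$ gives the separation.

\begin{cor}
Let $\alpha\le1/4$, $d\ge C$, and $d^{-1/10}\le\ep\le1$. The least numbers of queries that achieve $W_2$ error $\ep$ satisfy
\[
\wt\Omega\Bigl(\frac{d^{1/5}}{\ep^{2/5}}\Bigr)\le N_{\ud}\le\wt O\Bigl(\frac{d^{3/13}}{\ep^{6/13}}\Bigr)\,,\qquad N_{\od}\ge\wt\Omega\Bigl(\frac{d^{1/4}}{\ep^{1/2}}\Bigr)\,.
\]
\end{cor}

\section{Proof overview}\label{sec:overview}

This section is informal and ignores logarithmic factors. Over unit time, the quadrature errors add up to a vector of length $\sqrt d\,h^{3/2}$. A synchronous coupling pays this amount in full. We show that most of it can be attributed to the Brownian motion instead.

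\paragraph{Absorbing the error by a rotation.}
Let $\xi$ be the quadrature error of one window. Around that window, split the noise into its linear effect $w_0$ on the final state and the remaining bridge $\zeta$. Suppose that $\xi$ has mean zero when we average over $\zeta$ alone. Then we can rotate $\zeta$ against the noise of a later window so that the later noise gains $\xi$, while the joint law of the noise stays the same. The rotation also perturbs $\zeta$. But a bridge affects the final state only through $b$, and over a time $H$ this effect has relative size $H^2$. The error therefore drops to $\sqrt d\,h^{3/2}H^2$.

\paragraph{Regularity in time.}
For $\xi$ to have mean nearly zero, the conditional mean of $b(X_t)$ given the past and $w_0$ must be close to a polynomial on each cell. We derive this from stationarity. At equilibrium, $\|f(Z_h)-f(Z_0)\|_{L^2}\lesssim\sqrt h\,\|\nabla f\|_{L^2(\pi)}$ with no dependence on $d$, even though the particle has speed $\sqrt d$. The semigroup gains a derivative at cost $t^{-3/2}$, so $(P_h-I)P_t$ has small norm once $t\gg h^{1/3}$. Powers of this operator control differences of every order. This allows $H\approx h^{1/3}$, which gives the exponent $\frac32+\frac23=\frac{13}6$.

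\paragraph{Delaying the error.}
If $\xi$ entered the dynamics immediately, it would displace the position by $\sqrt d\,(hH)^{3/2}=\sqrt d\,h^2$ before being absorbed. For a field that is only Lipschitz, this analysis would then leave a bias of order $\sqrt d\,h^2$, which is exactly the overdamped rate. For this reason,~\eqref{eq:virtual} withholds the error of $\mathsf W_j$ until time $T_j$. The price is an exact integral over the recent past. That integral only has to locate the points at which $b$ is evaluated, so a multilevel estimator handles it with logarithmic overhead.

\paragraph{Lower bounds.}
We let one block of coordinates drive another through a random field that takes values in a hidden subspace. An algorithm has to estimate the mean of this field, and its estimation error inflates the variance of its output in that subspace. It cannot compensate, because it has seen only $N$ directions of the subspace. In the underdamped case, we make the driving block rotate, and we use a field that varies on scale $1/N$ along the rotation but on scale $1/\sqrt N$ across it. This permits an excess variance of $N^{-2}$ in $d/N$ directions, and hence an error of $\sqrt d\,N^{-5/2}$.

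\section{Conclusion}

We have shown that, for general Lipschitz dissipative fields, the underdamped equilibrium is polynomially cheaper to sample than the overdamped one, and polynomially more expensive than a log-concave distribution.Several questions remain open.
\begin{itemize}
\item Is $1/5$ the optimal underdamped exponent? The factor $H^2$ in our bound arises in both the rotation and the multilevel estimator, so both would have to be improved.
\item Does the separation hold in total variation, or without contractivity?
\item Do vector--Jacobian products, which a neural network provides at little extra cost, change the exponents?
\end{itemize}

\appendix

\section{Notation and overview}

We write $|\cdot|$ for Euclidean norms and $\|U\|=(\E|U|^2)^{1/2}$. On phase space we also use
\[
|z|_*^2=|x|^2+|x+2v/\gamma|^2\,,\qquad |z|_H=|x|/H+|v|\,,
\]
with corresponding $L^2$ norms $\|\cdot\|_*$ and $\|\cdot\|_H$. Note that $|z|\asymp|z|_*\lesssim|z|_H$. Let $\Lambda\lesssim\log p$ be one plus the Lebesgue constant of Chebyshev interpolation. Thus $(f-\cI f)(s)$ is a linear combination of values of $f$ whose coefficients have total absolute value at most $\Lambda$.

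In \S\ref{sec:time}--\S\ref{sec:end}, the parameters are those of~\eqref{eq:params}, and $h$ is below a sufficiently small constant. In particular, $h\le H^3$, $H^5\le h^{3/2}$, and $\Lambda^2H$ is as small as we need.

We prove regularity in time in \S\ref{sec:time}, analyze a process with delayed errors in \S\ref{sec:absorb}, and compare the algorithm to that process in \S\ref{sec:multi}. Theorem~\ref{thm:upper} is proved in \S\ref{sec:end}. The proof of Theorem~\ref{thm:lower} in \S\ref{sec:lower} is independent of these sections. We first record some elementary facts.

\paragraph{Contraction.}
Let $(x,v)$ be the difference of two solutions of~\eqref{eq:uld} with the same noise, let $\delta b$ be the difference of the forces, and put $y=x+2v/\gamma$. Then
\[
\frac12\frac{\D}{\D t}\,(|x|^2+|y|^2)=-\frac\gamma2\,|y-x|^2+\frac2\gamma\,\langle y,\delta b\rangle
\le-\frac\gamma2\,|y-x|^2-\frac{2\alpha}\gamma\,|x|^2+\frac2\gamma\,|y-x|\,|x|\,.
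\]
Since $\gamma^2\ge4/\alpha$, the right side is at most $-\frac\gamma4|y-x|^2-\frac\alpha\gamma|x|^2$. Hence, for some $c_0>0$,
\begin{equation}\label{eq:contract}
|Z_t-Z_t'|_*\le e^{-c_0t}\,|Z_0-Z_0'|_*\,.
\end{equation}
The same inequality and It\^o's formula give $\frac{\D}{\D t}\|Z_t\|_*^2\le-c\,\|Z_t\|_*^2+Cd$. So $\pi$ exists, is unique, and has second moment $O(d)$. For a two-sided Brownian motion, there is a stationary solution that is a function of the past noise.

\begin{lem}[Quadrature]\label{l:quad}
We have $|E_jf|_H\lesssim\Lambda H\sup_{\mathsf W_j}|f|$. If $f$ is random and independent of the random nodes in $\mathsf W_j$, then $\E[E_jf\mid f]=0$ and
\[
\|Q_jf\|_H\lesssim\Lambda H\sup_s\|f(s)\|\,,\qquad
\|E_jf\|_H\lesssim\sqrt{Hh}\,\sup_s\|(f-\cI f)(s)\|\le\Lambda\sqrt{Hh}\,\sup_s\|f(s)\|\,.
\]
\end{lem}
\begin{proof}
We have $e^{At}\iota u=(\gamma^{-1}(1-e^{-\gamma t})u,\ e^{-\gamma t}u)$, so $|K_j(s)u|_H\lesssim|u|$. With $r=f-\cI f$,
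\begin{equation}\label{eq:Ej}
E_jf=\sum_{I\subset\mathsf W_j}\Bigl(hK_j(\tau_I)\,r(\tau_I)-\int_IK_j\,r\,\D s\Bigr)\,.
\end{equation}
Given $f$, these $H/h$ terms are independent and centered. The other bounds follow from the triangle inequality.
\end{proof}

\begin{lem}[Recursion with delay]\label{l:rec}
Suppose that $a_n=0$ for $n<0$ and that $a_{n+1}^2\le(1-cH)\,a_n^2+C\Lambda^2h\,a_{n-2}^2+s^2$ for $n\ge0$. Then $a_n^2\le(1-cH/2)^na_0^2+2s^2/(cH)$.
\end{lem}
\begin{proof}
Use induction and the inequality $1-cH+C\Lambda^2h\,(1-cH/2)^{-2}\le1-cH/2$.
\end{proof}

\section{Regularity in time}\label{sec:time}

In this section, $Z$ is the stationary solution of~\eqref{eq:uld}. The relation $\delta\approx t^3$ in the next lemma matches the cubic spectral cusp known for kinetic operators with a potential~\cite{HN04}. Here there is no potential, and the constant does not depend on $d$.

\begin{lem}[Time differences]\label{l:diff}
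For $\delta,t\in(0,1]$, we have $\|(P_\delta-I)P_t\|_{L^2(\pi)\to L^2(\pi)}\lesssim\sqrt{\delta/t^3}$.
\end{lem}
\begin{proof}
By density, it suffices to test on smooth, compactly supported $g$. We may also assume that $b$ is smooth. Indeed, mollification preserves the Lipschitz and dissipativity constants and converges uniformly. By~\eqref{eq:contract}, the invariant laws then converge in $W_2$, and the bounded Lipschitz functions $P_sg$ converge uniformly.

We first prove that, for bounded $C^1$ functions $f$ with bounded gradient,
\begin{equation}\label{eq:holder}
\|f(Z_\delta)-f(Z_0)\|^2\lesssim\delta\,\|\nabla f\|_{L^2(\pi)}^2\,.
\end{equation}
Write $f(Z_0)=F(\beta)$, where $\beta$ is the white noise on $(-\infty,0]$. The Malliavin derivative of $F$ is
\[
D_sF=\sqrt{2\gamma}\,\iota^\top J_{s,0}^\top\,\nabla f(Z_0)\,,\qquad s\le0\,,
\]
where $J_{s,0}$ is the Jacobian of the flow from time $s$ to time $0$. By~\eqref{eq:contract}, $\|J_{s,0}\|_\op\lesssim e^{c_0s}$. Moreover, $J_{s-\delta,0}=J_{s,0}J_{s-\delta,s}$ and $\|J_{s-\delta,s}-I\|_\op\lesssim\delta$. So, for the contraction $(Ru)(s)=u(s-\delta)$ on $L^2((-\infty,0];\R^d)$,
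\[
\|DF\|\lesssim\|\nabla f\|_{L^2(\pi)}\,,\qquad\|(R-I)DF\|\lesssim\delta\,\|\nabla f\|_{L^2(\pi)}\,.
\]
For $\theta\in[0,1]$, let $\beta,\beta'$ be jointly Gaussian white noises with $\E[\beta(u)\beta'(u')]=\langle u,((1-\theta)I+\theta R)u'\rangle$. Such a pair exists because the operator is a contraction. The Gaussian interpolation formula states that
\[
\frac{\D}{\D\theta}\,\E[F(\beta)F(\beta')]=\E\langle DF(\beta),(R-I)DF(\beta')\rangle\,.
\]
For smooth functions of finitely many coordinates this is integration by parts, and its integrated form extends to $F$ by density. At $\theta=0$ the expectation is $\E f(Z_0)^2$, and at $\theta=1$ it is $\E[f(Z_0)f(Z_\delta)]$. Cauchy--Schwarz now gives~\eqref{eq:holder}.

Next, we have $|\nabla P_tg|^2\lesssim t^{-3}P_t(g^2)$; this is the gradient estimate of~\cite{GW12}, whose proof we recall. Given a unit vector $z\in\R^{2d}$, let $\phi$ be the cubic with $(\phi,\phi')(0)=z$ and $(\phi,\phi')(t)=0$. The process $Z+\ep\,(\phi,\phi')$ has the same endpoint as $Z$. It solves~\eqref{eq:uld} with the noise shifted by the adapted drift
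\[
(2\gamma)^{-1/2}\bigl(\ep\phi''+\ep\gamma\phi'-b(X+\ep\phi)+b(X)\bigr)\,,
\]
whose squared $L^2[0,t]$ norm is $O(\ep^2/t^3)$. Apply Girsanov's theorem and Cauchy--Schwarz, and let $\ep\to0$.

The lemma follows from Jensen's inequality and~\eqref{eq:holder} with $f=P_tg$.
\end{proof}

We need regularity in time after conditioning on some future noise as well. The entries of $e^{A(T-s)}\iota$, as functions of $s$, span the space $\operatorname{span}\{1,e^{\gamma s}\}$. We define the \emph{linear statistic} of a time interval to be the standard Gaussian vector in $\R^{2d}$ obtained by integrating an orthonormal basis of this space against $\D B$ over the interval.

\begin{lem}[Conditional regularity]\label{l:cond}
Let $H\le T\le3H$, let $w$ be the linear statistic of $[0,T]$, and put $m(t)=\E[b(X_t)\mid Z_0,w]$. For interpolation on the interval $[pt_0,pt_0+h]$, and for all $t$ in that interval,
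\[
\|(m-\cI m)(t)\|\lesssim\Lambda\,2^{-k}\sqrt d\,.
\]
\end{lem}
\begin{proof}
Let $\psi_1,\psi_2$ be the orthonormal basis that defines $w$, regarded as functions on all of $\R$. For $\theta=(\theta_1,\theta_2)\in\R^{2d}$, put $\psi_\theta=\psi_1\theta_1+\psi_2\theta_2$. The span is translation invariant, so $\psi_\theta(t+\cdot)=\psi_{R_t\theta}$ for a matrix group $R_t$. Rescaling $[0,T]$ to $[0,1]$ shows that
\begin{equation}\label{eq:psi}
\|R_t-I\|_\op\lesssim t/H\,,\qquad|\psi_\theta(t)|^2\lesssim|\theta|^2/H\,,\qquad0\le t\le2T\,.
\end{equation}
The pair $(Z_0,w)$ has law $\pi\otimes\mathcal N(0,I)$. We grade its $L^2$ space by Hermite degree in $w$, and we treat vector-valued functions coordinatewise.

\emph{High degrees.} For $t\le pt_0+h$, the part of $w$ accumulated by time $t$ has covariance at most $I/4$, by~\eqref{eq:psi} and the choice of $C_2$. Conditioning on the past at time $t$ therefore multiplies the norm of any function with Hermite degrees above $k$ by at most $2^{-k}$. By duality, the part $m_{>k}(t)$ of $m(t)$ in these degrees has norm at most $2^{-k}\|b(X_t)\|\lesssim2^{-k}\sqrt d$.

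\emph{A semigroup for the low degrees.} Define $Sf(z,\theta)=\E f(z,w+\theta)$. This transform sends each Hermite polynomial to the corresponding monomial in $\theta$. It identifies the space $\mathcal V$ of functions of degree at most $k$ with power series in $\theta$ modulo terms of degree above $k$. In degree $i$, a substitution $\theta\mapsto R\theta$ acts as an $i$-th tensor power and has norm at most $\|R\|_\op^i$.

Let $\cE_t^\theta=\exp(\int_0^t\psi_\theta\cdot\D B-\frac12\int_0^t|\psi_\theta|^2)$, and define $\cP_t$ on $\mathcal V$ by
\begin{equation}\label{eq:cP}
S\cP_tf(z,\theta)=\E\bigl[\cE_t^\theta\,Sf(Z_t,R_t\theta)\bigm|Z_0=z\bigr]\qquad\text{modulo degrees above }k\,.
\end{equation}
This operation never lowers degrees, and the Markov property gives $\cP_{s+t}=\cP_s\cP_t$. Its diagonal block in degree $i$ is $P_t$ composed with the substitution by $R_t$. Put $F(z)=b(x)$, a function of degree zero. Since $\cE^\theta$ is a martingale and $\cE_T^\theta=e^{\theta\cdot w-|\theta|^2/2}$, we have
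\[
\cP_tF=m_{\le k}(t)\qquad\text{for }t\le T\,.
\]

To bound the norm of $\cP_t$, let $w^{(t)}$ be the statistic $w$ computed from the shifted noise $B_{t+\cdot}-B_t$. The right side of~\eqref{eq:cP} equals $\E[\cE_{t+T}^\theta\,f(Z_t,w^{(t)})\mid Z_0=z]$. Write $\int_0^{t+T}\psi_\theta\cdot\D B=\Sigma^{1/2}\theta\cdot\wt w$ with $\wt w$ standard Gaussian. By~\eqref{eq:psi}, $\|\Sigma\|_\op\le1+Ct/H$. The expression is then $S\wt f(z,\Sigma^{1/2}\theta)$, where $\wt f$ is the conditional expectation of $f(Z_t,w^{(t)})$ given $(Z_0,\wt w)$. Stationarity gives $\|\wt f\|\le\|f\|$. Hence, for $C_2$ large,
\[
\|\cP_t\|\le(1+Ct/H)^{k/2}\le2\qquad\text{for }t\le2t_0\,.
\]

\emph{Differences of order $p$.} Fix $\delta\le h$ and let $\mathcal A=(\cP_\delta-I)\cP_{t_0}$, so that $\|\mathcal A\|\le4$. Write $\mathcal A=\mathcal A_0+\mathcal A_1$, where $\mathcal A_0$ preserves degrees and $\mathcal A_1$ strictly raises them. Lemma~\ref{l:diff} and~\eqref{eq:psi} give
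\[
\|\mathcal A_0\|\le C\sqrt{h/t_0^3}+Ckh/H\le1/40
\]
for $C_1$ large. Thus $\|\mathcal A_1\|\le5$. In the expansion of $(\mathcal A_0+\mathcal A_1)^p$, every word with more than $k$ factors $\mathcal A_1$ vanishes. As $p=2k$,
\[
\|\mathcal A^p\|\le2^{2k}\,5^k\,40^{-k}=2^{-k}\,.
\]
For $t\in[pt_0,pt_0+h]$, the $p$-th forward difference of $m_{\le k}$ at $t$ with increment $\delta$ is $\cP_{t-pt_0}\mathcal A^pF$. Its norm is $O(2^{-k}\sqrt d)$.

We now use Whitney's theorem with Sendov's constant~\cite{Sen87}: the uniform distance from a continuous real function on an interval to the polynomials of degree less than $p$ is at most six times the largest absolute $p$-th difference within the interval. Apply it to $t\mapsto\langle m_{\le k}(t),q\rangle_{L^2}$ for each $q$ of unit norm. Since $\cI$ fixes these polynomials, we obtain the claim for $m_{\le k}$. The bound on $m_{>k}$ completes the proof.
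\end{proof}

\section{Absorption step}\label{sec:absorb}

\subsection{A rotation of the noise}

\begin{lem}[Rotation]\label{l:rot}
Let $\zeta$ be a standard cylindrical Gaussian on a separable Hilbert space $\sH$, and let $w$ be an independent standard Gaussian in $\R^n$. Let $f=f(\zeta)\in\R^n$ be centered and square integrable. Suppose that $|f(\zeta+u)-f(\zeta)|\le\ell\,|u|$ for all $u\in\sH$, where $\ell\le1$. Then there is a coupling with a pair $(\zeta',w')$, distributed as $(\zeta,w)$, such that $\zeta'-\zeta\in\sH$ and
\[
\|w'-w-f\|\le\ell\,\|f\|\,,\qquad\|\zeta'-\zeta\|+\|w'-w\|\le4\,\|f\|\,.
\]
\end{lem}
\begin{proof}
Realize $\zeta=\beta_1$ and $w=\omega_1$ using independent Brownian motions in an auxiliary time $r\in[0,1]$. The Clark--Ocone formula gives $f=\int_0^1\Gamma_r\,\D\beta_r$, where $\Gamma_r=\E[Df\mid\beta_r]$. Thus $\|\Gamma_r\|_\op\le\ell$ and $\E\int_0^1\|\Gamma_r\|_\HS^2\,\D r=\|f\|^2$. Define
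\[
\begin{pmatrix}\D\omega'\\\D\beta'\end{pmatrix}
=\begin{pmatrix}(I-\Gamma\Gamma^*)^{1/2}&\Gamma\\-\Gamma^*&(I-\Gamma^*\Gamma)^{1/2}\end{pmatrix}
\begin{pmatrix}\D\omega\\\D\beta\end{pmatrix}.
\]
The operator is adapted and orthogonal, so $(\omega',\beta')$ is again a standard Brownian motion. Take $w'=\omega_1'$ and $\zeta'=\beta_1'$. Since $1-\sqrt{1-x}\le x$ on $[0,1]$, each diagonal block differs from the identity by at most $\ell\,\|\Gamma\|_\HS$ in Hilbert--Schmidt norm. It\^o's isometry gives both bounds.
\end{proof}

\subsection{The process with delayed errors}

For $m\in\{0,\dots,4\}$, call a window $\mathsf W_j$ \emph{$m$-active} if $j\ge0$ and $(j\bmod4)<m$. Define $Z^m$ to equal the stationary solution for $t\le0$, and afterwards to follow~\eqref{eq:uld}, except that it jumps by
\[
\xi_j=E_j\,b(X^m)\qquad\text{at time }T_j=(j+3)H
\]
for each $m$-active window. Paths are right-continuous. The process $Z^0$ is stationary, and $Z^4$ is the process that the algorithm approximates. The path before time $T_j$ is independent of the random nodes in $\mathsf W_j$.

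On a cell, $b(X^m_s)$ varies by at most $h\sup_s\|V^m_s\|$ in $L^2$. So Lemma~\ref{l:quad} gives $\|\xi_j\|_H\lesssim\Lambda\sqrt H\,h^{3/2}\sup_{\mathsf W_j}\|V_s^m\|$. For $a_n=\|Z^m_{nH}-Z^0_{nH}\|_*$, contraction and Young's inequality then give
\[
a_{n+1}^2\le(1-cH)\,a_n^2+C\Lambda^2h^3\,(d+a_{n-2}^2)\,.
\]
By Lemma~\ref{l:rec}, for all $m$, $t$, and $j$,
\begin{equation}\label{eq:moments}
\|Z_t^m\|\lesssim\sqrt d\,,\qquad\|E_j\,b(X^m)\|_H\lesssim\Lambda\sqrt{dH}\,h^{3/2}\,.
\end{equation}

To compare $Z^m$ with $Z^{m+1}$, we use the \emph{blocks} $[(j-1)H,(j+3)H]$ for $j=m,m+4,\dots$. The \emph{state} at the start of a block is a pair $(z,\eta)$. Here $z$ is the value of the process at time $(j-1)H$, and $\eta=(\xi_{j-3},\xi_{j-2})$ lists the errors that have been created but not yet applied. Entries for inactive windows are zero. The states of $Z^m$ and $Z^{m+1}$ form Markov chains, whose kernels over this block we denote by $\sK$ and $\sK^+$. The only difference between the kernels is that $\sK^+$ adds $\xi_j$ at the very end. Set
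\[
\varrho=\Lambda^2\sqrt d\,H^{5/2}h^{3/2}\,.
\]

\begin{lem}[One block]\label{l:block}
Let $(z,\eta)$ be the state of $Z^m$ at the start of a block, and suppose that $W_2(\law(z),\pi)\lesssim\varrho/\sqrt H$. Then $\sK^+$ and $\sK$, both started from $(z,\eta)$, can be coupled so that the difference $(D,D_\eta)$ of the resulting states satisfies
\[
\E[D\mid z,\eta]=0\,,\qquad\|D\|\lesssim\varrho\,,\qquad\|D_\eta\|\lesssim\sqrt H\,\varrho\,.
\]
\end{lem}
\begin{proof}
The first identity holds for every coupling of the two kernels, because $\xi_j$ is conditionally centered.

\emph{Sensitivity to the noise.} Fix the initial state and the random nodes, and add a function $u\in L^2$ to the white noise in the block. Consider the resulting change $\delta Z$ before the last jump. The direct effect of $u$ is $O(\sqrt H\,|u|)$ in $|\cdot|_H$. By Lemma~\ref{l:quad}, the effect through $b$ and through the possible jump $\xi_{j-1}$ is $O(\Lambda H\sup|\delta X|)$. Since $|\delta X|\le H\,|\delta Z|_H$ and $\Lambda H^2$ is small, we obtain
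\begin{equation}\label{eq:sens}
\sup|\delta X|\lesssim H^{3/2}\,|u|\,.
\end{equation}
Consequently, the effect through $b$ and $\xi_{j-1}$ is $O(\Lambda H^{5/2}|u|)$ in $|\cdot|_H$, and so is the change in $\xi_j$.

\emph{The coupling.} Decompose the noise in the first three windows into its linear statistic $w_0$ and the orthogonal remainder $\zeta$. A change in $\zeta$ has no direct effect on the final state. The direct contribution of the noise in the fourth window is $\Sigma_H^{1/2}w$, where $w$ is the linear statistic of that window in a suitable basis, and
\[
\Sigma_H=2\gamma\int_0^He^{As}\iota\iota^\top e^{A^\top s}\,\D s\asymp\operatorname{diag}(H^3I,\,HI)\,.
\]
Let $\cG$ be generated by the initial state, the random nodes, and all components of the noise in the block other than $\zeta$ and $w$. Put
\[
\bar\xi=\E[\xi_j\mid\cG]\,,\qquad f=\Sigma_H^{-1/2}(\xi_j-\bar\xi)\,.
\]
Given $\cG$, the vector $f$ is a centered function of $\zeta$ alone, because $w$ belongs to a later window. Its Lipschitz constant is $\ell\lesssim\Lambda H^2$, and $\|f\|\lesssim\Lambda\sqrt d\,h^{3/2}$ by~\eqref{eq:moments}.

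Apply Lemma~\ref{l:rot} conditionally on $\cG$. Drive $\sK^+$ with $(\zeta,w)$ and $\sK$ with $(\zeta',w')$, keeping everything in $\cG$ the same. The two noises differ by a function $u$ with $\|u\|\lesssim\|f\|$. Therefore
\[
D=\bar\xi-\Sigma_H^{1/2}(w'-w-f)+O(\Lambda H^{5/2}|u|)\,,\qquad\text{and so}\qquad\|D\|\lesssim\|\bar\xi\|+\varrho\,.
\]
Neither the rotation nor the two paths depend on the random nodes in $\mathsf W_{j+1}$ and $\mathsf W_{j+2}$. Hence Lemma~\ref{l:quad} and~\eqref{eq:sens} give
\[
\|D_\eta\|\lesssim\Lambda\sqrt{Hh}\,H^{3/2}\,\|f\|\lesssim\sqrt H\,\varrho\,,
\]
where we used $\sqrt h\le H$.

\emph{The conditional mean.} It remains to bound $\|\bar\xi\|$. Couple $z$ optimally to $z^\circ\sim\pi$, independently of the randomness in the block. Adding $z^\circ$ to $\cG$ does not change $\bar\xi$. Let $Z^\circ$ solve~\eqref{eq:uld} from $z^\circ$, with the original noise and no jumps. On $\mathsf W_j$,
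\[
\|X_s^m-X_s^\circ\|\lesssim\varrho/\sqrt H+\|\eta\|\,.
\]
By Lemma~\ref{l:quad}, \eqref{eq:moments}, and $h\le H^3$,
\[
\|\xi_j-E_j\,b(X^\circ)\|\lesssim\Lambda\sqrt h\,\varrho+\Lambda^2\sqrt d\,Hh^2\lesssim\varrho\,.
\]
Let $r=b(X^\circ)-\cI b(X^\circ)$. By~\eqref{eq:Ej},
\[
\|\E[E_j\,b(X^\circ)\mid\cG]\|\lesssim H\sup_{s\in\mathsf W_j}\|\E[r(s)\mid z^\circ,w_0]\|\,.
\]
For $s$ in a cell $[t,t+h)$, the last norm can only increase if we also condition on the entire past at time $t-pt_0\ge(j-1)H$. Given that past, knowing $w_0$ is equivalent to knowing the linear statistic of $[t-pt_0,(j+2)H]$. This interval has length between $H$ and $3H$, and $Z^\circ$ is stationary. So the Markov property and Lemma~\ref{l:cond} bound the right side by $O(\Lambda Hh^3\sqrt d)=O(\varrho)$.
\end{proof}

\begin{thm}[Delayed errors]\label{thm:delayed}
For all $t\ge0$, we have $W_2(\law(Z_t^4),\pi)\lesssim\varrho/\sqrt H=\Lambda^2\sqrt d\,H^2h^{3/2}$.
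\end{thm}
\begin{proof}
We prove the bound for $Z^m$ by induction on $m$. It is trivial for $m=0$. Assume it for some $m\le3$. The states of $Z^{m+1}$ and $Z^m$ agree at the start of the first block, and we couple them block by block.

Suppose that the states $(z^+,\eta^+)$ and $(z,\eta)$ are coupled at the start of a block. Put $\delta=z^+-z$, $a=\|\delta\|_*$, and $r=\|\eta^+-\eta\|$. Using fresh randomness, run three copies of the block:
\[
\sK^+\text{ from }(z^+,\eta^+)\,,\qquad\sK^+\text{ from }(z,\eta)\,,\qquad\sK\text{ from }(z,\eta)\,.
\]
The first two use the same noise and random nodes. The last two are coupled by Lemma~\ref{l:block}.

The first two paths stay within $O(a+r)$ of each other in $L^2$. By Lemma~\ref{l:quad}, the errors that they create differ by $O(\Lambda\sqrt{Hh}\,(a+r))$, and $\Lambda\sqrt{Hh}$ is much smaller than $H$. Using~\eqref{eq:contract} between the jumps, their final difference $\delta'$ therefore satisfies
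\[
\|\delta'\|_*\le(1-cH)\,a+Cr\,,\qquad\|\delta'-\delta\|\lesssim Ha+r\,.
\]
The final difference between the first and third copies is $\delta'+D$. Since $D$ is centered given both initial states, $\E\langle\delta',D\rangle_*=\E\langle\delta'-\delta,D\rangle_*$. Young's inequality gives, with a smaller $c$,
\begin{align*}
a_{\rm new}^2&\le(1-cH)\,a^2+Cr^2/H+C\varrho^2\,,\\
r_{\rm new}^2/H&\le C\Lambda^2h\,(a^2+r^2)+C\varrho^2\,.
\end{align*}
Hence $\Phi=a^2+4Cr^2/H$ satisfies $\Phi_{\rm new}\le(1-cH/2)\,\Phi+O(\varrho^2)$. It follows that $a\lesssim\varrho/\sqrt H$ and $r\lesssim\varrho$ at every block boundary.

Strictly inside a block, the two processes obey the same dynamics. A synchronous coupling from the start of that block gives $W_2(\law(Z_t^{m+1}),\law(Z_t^m))\lesssim a+r$. This completes the induction, which has only four steps.
\end{proof}

\section{Multilevel step}\label{sec:multi}

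In this section we omit step 2 of Algorithm~\ref{alg}. Let $\mathsf R=\sqrt d+\sup_{t<(M+1)H}\|\wt Z_t\|$. This is finite because $b$ has linear growth. By~\eqref{eq:virtual}, the path $\wt Z$ starts at $0$, solves~\eqref{eq:uld} inside each window, and jumps by $\wh q_j-I_j\,b(\wt X)$ at time $T_j$.

\begin{lem}[One level]\label{l:level}
For $0\le j\le M$, $0\le l\le L$, and $t\in\mathsf W_j$,
\[
\|Z_t^{j,l}-\wt Z_t\|_H\lesssim\mathsf R\sqrt H\,h_l^{3/2}\,,\qquad\|q_j^l-Q_j\,b(\wt X)\|\lesssim\Lambda\mathsf R\,H^{5/2}h_l^{3/2}\,.
\]
\end{lem}
\begin{proof}
First apply the map~\eqref{eq:picard} to $\wt Z$ itself. Up to the end of $\mathsf W_j$, this path is independent of the fresh points. Put $f=b(\wt X)$, and let $\bar f$ be its average on each interval of length $h_l$. On such an interval, $f$ varies by at most $\mathsf Rh_l$ in $L^2$. The error of the map is
\[
\int_{\underline t}^te^{A(t-s)}\iota\,\bigl(f([s])-\bar f(s)\bigr)\,\D s+\int_{\underline t}^te^{A(t-s)}\iota\,\bigl(\bar f(s)-f(s)\bigr)\,\D s\,.
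\]
The first integral is a sum of $O(H/h_l)$ conditionally independent centered terms, each of size $O(\mathsf Rh_l^2)$ in $\|\cdot\|_H$. In the second, $\bar f-f$ integrates to zero on each complete interval, where the kernel varies by $O(h_l/H)$ in $|\cdot|_H$. The complete intervals together contribute $O(\mathsf Rh_l^2)$, and so does the incomplete one. The total error is $O(\mathsf R\sqrt H\,h_l^{3/2})$.

Let $\epsilon_i$ be the supremum, over times up to the end of $\mathsf W_j$, of the $\|\cdot\|_H$ error after $i$ applications of the map starting from $Y$. Each iterate is independent of the next set of points. Hence
\[
\epsilon_0\lesssim\mathsf RH\,,\qquad\epsilon_{i+1}\lesssim H^2\epsilon_i+\mathsf R\sqrt H\,h_l^{3/2}\,.
\]
Since $h_l\ge Hh/2$ and $H^5\le h^{3/2}$, we have $H^7\lesssim\sqrt H\,h_l^{3/2}$. This proves the first bound. The position error is smaller by a factor $H$, so Lemma~\ref{l:quad} gives the second.
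\end{proof}

\begin{lem}[Following the delayed process]\label{l:track}
Drive $\wt Z$ and $Z^4$ with the same Brownian motion and random nodes. Then $\mathsf R\lesssim\sqrt d$, and
\[
\|\wt Z_{MH}-Z^4_{MH}\|\lesssim\sqrt d\,\bigl(e^{-cMH}+\Lambda H^2h^{3/2}\bigr)\,.
\]
\end{lem}
\begin{proof}
Let $a_n=\|\wt Z_{nH}-Z^4_{nH}\|_*$, so that $a_0\lesssim\sqrt d$. The difference contracts inside each window. At time $T_j$, it jumps by
\[
E_j\bigl(b(\wt X)-b(X^4)\bigr)+\bigl(q_j^L-Q_j\,b(\wt X)\bigr)+\bigl(\wh q_j-q_j^L\bigr)\,.
\]
By Lemmas~\ref{l:quad} and~\ref{l:level}, the first two terms have norms $O(\Lambda\sqrt{Hh}\,a_j)$ and $O(\Lambda\mathsf RH^4h^{3/2})$. Neither these terms nor the difference just before the jump depend on $(\chi_{j,l})_l$. The third term is $\sum_l(2^l\chi_{j,l}-1)(q_j^l-q_j^{l-1})$, so it is orthogonal to all of them in $L^2$. Moreover,
\[
\|\wh q_j-q_j^L\|^2\le\sum_{l=1}^L2^l\,\|q_j^l-q_j^{l-1}\|^2\lesssim\Lambda^2\mathsf R^2H^5h^3\sum_{l\ge1}2^{-2l}\,.
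\]
Young's inequality now gives
\[
a_{n+1}^2\le(1-cH)\,a_n^2+C\Lambda^2h\,a_{n-2}^2+C\Lambda^2\mathsf R^2H^5h^3\,.
\]
By Lemma~\ref{l:rec}, $a_n\lesssim e^{-c'nH}\sqrt d+\Lambda\mathsf RH^2h^{3/2}$ for some $c'>0$ and all $n\le M$. By~\eqref{eq:moments}, we also have $\mathsf R\lesssim\sqrt d+\max_{n\le M}a_n$. Since $\Lambda H^2h^{3/2}$ is small, these two bounds imply $\mathsf R\lesssim\sqrt d$, and the lemma follows.
\end{proof}

\section{End-to-end analysis}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{l:level} with $l=L$ and Lemma~\ref{l:track}, for $C_3$ large,
\[
\|Z^{M,L}_{MH}-Z^4_{MH}\|\lesssim\Lambda\sqrt d\,H^2h^{3/2}\,.
\]
Each sum in step 2 has mean $2^{-l}M\ge\frac12C_3\log(1/h)$. By a Chernoff bound, the algorithm stops there with probability at most $h^6$. This event is independent of $Z^4$, so returning $0$ on it adds $O(\sqrt d\,h^3)$ to the error. Theorem~\ref{thm:delayed} then gives
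\[
W_2(\wh\pi,\pi)\lesssim\Lambda^2\sqrt d\,H^2h^{3/2}\,.
\]
This is the stated bound, since $H\lesssim h^{1/3}\log(1/h)$ and $\Lambda\lesssim\log\log(1/h)$.

If the algorithm passes step 2, the number of queries is at most a constant times
\[
\sum_{l=0}^L2^{-l}M\,(2^l+p)\,\frac Hh+2^L\frac Hh\lesssim\frac{MH\,(L+p)}h\lesssim\frac{\log^2(1/h)}h\,.
\]
For large $N$, take $h=C\log^2(N)/N$ to obtain the bound on $\err^{\ud}$. For bounded $N$, it suffices to output $0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We treat both dynamics together. The notation of this section is independent of~\eqref{eq:params}. Let $m=\lfloor d/4\rfloor$ and $J=\lceil C_0N\rceil$, where $C_0$ is a large constant. Set
\[
(\mathbb F,\omega,n)=\begin{cases}(\mathbb C,\ \mathrm i/8,\ 2\lfloor m/(2J)\rfloor)&\text{in the underdamped case,}\\(\R,\ 0,\ 2\lfloor m/2\rfloor)&\text{in the overdamped case.}\end{cases}
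\]
In the ranges of Theorem~\ref{thm:lower} and for large $d$, we have $J^2\le m$, $N+2J\le n/4$, and $n\ge\sqrt d$. Write $x=(y,r,r')$, where $y\in\mathbb F^m$, $r\in\R^n$, and $r'$ contains the remaining coordinates. We use fields of the form
\begin{equation}\label{eq:hard}
b(x)=-x/2+(\omega y,\ g(y),\ 0)\,.
\end{equation}
Such a field satisfies Assumptions~\ref{a1} and~\ref{a2} whenever $g$ is $\frac18$-Lipschitz and $g(0)=0$.

\subsection{The random field}

For a unit vector $\theta\in\mathbb C^{m+1}$, define
\[
\upsilon(\theta)=J^{-1/2}\bigoplus_{j=0}^{J-1}\theta^{\otimes j}\,,\qquad\kappa(\theta)=\upsilon(\theta)\,\upsilon(\theta)^*\,.
\]
Then $\kappa(\theta)$ is a Hermitian matrix of rank one and trace one. The map $\phi(y)=(y,\sqrt m)/\sqrt{|y|^2+m}$ into the unit sphere is $m^{-1/2}$-Lipschitz. Write $\kappa_y=\kappa(\phi(y))$. Summing a geometric series gives
\begin{equation}\label{eq:kernel}
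0\le\langle\kappa_y,\kappa_{y'}\rangle_\HS\le\min\Bigl\{1,\ \frac4{J^2\,|1-\langle\phi(y),\phi(y')\rangle|^2}\Bigr\}\,.
\end{equation}
Let $\sG$ be a standard Gaussian linear map from the real Hilbert space of Hermitian matrices to $\R^n$. Let $P$ be an independent, uniformly random orthogonal projection of rank $n/2$. For a small constant $c_1$, put
\[
g_0(y)=a\,P\sG(\kappa_y-\kappa_0)\,,\qquad a^2=\frac{c_1}{J\log J}\,.
\]

In the overdamped case, let $\mathcal S=\R^m$. In the underdamped case, let $\mathcal S$ be the set of $y$ such that $P\sG$ has operator norm at most $3\sqrt n$ on
\[
\mathcal U_y=\operatorname{span}\{\kappa(e^{\mathrm is}\phi(y)):s\in\R\}\,.
\]
The curve in this definition is a trigonometric polynomial of degree less than $J$, so $\dim\mathcal U_y\le2J$. A standard Gaussian matrix with at most $n$ rows and columns has norm above $3\sqrt n$ with probability at most $e^{-n/2}$. Hence $\mathbb P(y\notin\mathcal S)\le e^{-n/2}$ for each fixed $y$.

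\begin{lem}[Lipschitz extension]\label{l:lip}
With probability at least $1-2e^{-n/2}$, there is a $\frac18$-Lipschitz map $g$ with $g(0)=0$ that agrees with $g_0$ on $\mathcal S$.
\end{lem}
\begin{proof}
Call a tangent vector $u$ at $\theta$ \emph{horizontal} if the complex inner product $\langle u,\theta\rangle$ vanishes. The derivative of $\theta^{\otimes j}$ in a horizontal unit direction has norm $\sqrt j$, so $\|D\kappa(\theta)u\|_\HS\le2\sqrt J$. Consider the Gaussian process $\langle v,\sG\,D\kappa(\theta)u\rangle$, indexed by unit vectors $\theta,u,v$ with $u$ horizontal. Its variance is at most $4J$. Its canonical metric is at most $CJ^2$ times the Euclidean metric, on a bounded subset of a space of dimension $O(d)$. By Dudley's entropy bound and Gaussian concentration, its supremum is $O(\sqrt{Jd\log J})$ with probability at least $1-e^{-d}$. Assume that this event occurs and that $0\in\mathcal S$.

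Take $y,y'\in\mathcal S$, and write $\theta=\phi(y)$ and $\theta'=\phi(y')$. In the real case, the great-circle arc from $\theta$ to $\theta'$ is horizontal. In the complex case, choose $s\in[-\pi,\pi]$ to minimize $|e^{\mathrm is}\theta-\theta'|$. Then $|s|\lesssim|\theta-\theta'|$, and the arc from $e^{\mathrm is}\theta$ to $\theta'$ is horizontal and has length $O(|\theta-\theta'|)$. Along the phase rotation from $\theta$ to $e^{\mathrm is}\theta$, the derivative of $\kappa$ lies in $\mathcal U_y$ and has norm at most $2J$. Its image under $P\sG$ has norm at most $6J\sqrt n\lesssim\sqrt{Jd}$. In both cases,
\[
|g_0(y)-g_0(y')|\lesssim a\sqrt{Jd\log J}\,|\theta-\theta'|\lesssim\sqrt{c_1}\,|y-y'|\,.
\]
Choose $c_1$ small and apply Kirszbraun's extension theorem.
\end{proof}

\subsection{The equilibrium}

Let $Y_t$ be the $y$-block of the stationary position process for~\eqref{eq:hard}. It is Gaussian and does not depend on $g$. At equilibrium, the $r$-block has the law of
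\[
r_g=r_{\rm free}+\int_0^\infty\mathsf k(t)\,g(Y_{-t})\,\D t\,,
\]
where $r_{\rm free}\sim\mathcal N(0,2I)$ is independent of $Y$. Here $\mathsf k$ is the impulse response of $\partial_t^2+\gamma\partial_t+\frac12$ in the underdamped case, and of $\partial_t+\frac12$ in the overdamped case. In both cases, $\int\mathsf k=2$ and $|\mathsf k(t)|\lesssim e^{-ct}$. Define $r_0$ by the same formula with $g_0$ in place of $g$, and put $\mu=-2a\,P\sG\kappa_0$. From now on, expectations include the randomness of $(P,\sG)$.

\begin{lem}[Variance at equilibrium]\label{l:target}
For some $0\le\bar w\lesssim a^2/J$,
\[
\|P(r_0-\mu)\|^2=n+\bar wn/2\,,\qquad\|(I-P)(r_0-\mu)\|^2=n\,.
\]
\end{lem}
\begin{proof}
We have $r_0-\mu=r_{\rm free}+aP\sG\int_0^\infty\mathsf k(t)\,\kappa_{Y_{-t}}\,\D t$. This gives both identities, with
\[
\bar w=a^2\iint\mathsf k(s)\,\mathsf k(t)\,\E\langle\kappa_{Y_{-s}},\kappa_{Y_{-t}}\rangle_\HS\,\D s\,\D t\,.
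\]
The coordinates of $Y$ are independent copies of a scalar Gaussian process $U$. Let $\sigma^2=\E|U_0|^2$ and $\rho(t)=\sigma^{-2}\,\E[U_t\overline{U_0}]$. We claim that
\begin{equation}\label{eq:rho}
|1-\rho(t)|\gtrsim\min\{t,1\}\qquad\text{for }t>0\,.
\end{equation}
In the overdamped case, $\rho(t)=e^{-t/2}$. In the underdamped case, the angular momentum $\operatorname{Im}(\dot U\overline U)$ has drift $-\gamma\operatorname{Im}(\dot U\overline U)+|U|^2/8$. Stationarity therefore gives $\operatorname{Im}\rho'(0)=1/(8\gamma)$. Also, $\rho$ is continuous, tends to zero at infinity, and has modulus less than one for $t>0$, because $U_t$ has positive variance given the past at time $0$. This proves~\eqref{eq:rho}.

Each of $|Y_t|^2/m$, $|Y_0|^2/m$, and $\langle Y_t,Y_0\rangle/m$ has variance $O(1/m)$. Hence
\[
\Bigl\|1-\langle\phi(Y_t),\phi(Y_0)\rangle-\frac{\sigma^2}{1+\sigma^2}\,(1-\rho(t))\Bigr\|\lesssim m^{-1/2}\,.
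\]
By Chebyshev's inequality, \eqref{eq:kernel}, \eqref{eq:rho}, and $J^2\le m$,
\[
\E\langle\kappa_{Y_t},\kappa_{Y_0}\rangle_\HS\lesssim\min\bigl\{1,\ (J\min\{t,1\})^{-2}\bigr\}\,.
\]
Integrating gives $\bar w\lesssim a^2/J$.
\end{proof}

\subsection{The algorithm}

Fix an $N$-query algorithm, and run it on the field~\eqref{eq:hard} with $g_0$ in place of $g$. This field need not satisfy our assumptions, so we enforce the query limit and assign output $0$ if the algorithm gives none. Let $\wh r$ be the $r$-block of the output, projected onto the ball of radius $d$ around the origin.

\begin{lem}[Excess variance]\label{l:alg}
With probability at least $1-Ne^{-n/2}$, the $y$-block of every query lies in $\mathcal S$. Moreover, with $v_0=4a^2/(N+1)$,
\[
\|P(\wh r-\mu)\|^2\ge\Bigl(1-\frac{2N}n\Bigr)\,\|(I-P)(\wh r-\mu)\|^2+\frac{v_0n}2\,.
\]
\end{lem}
\begin{proof}
Condition on the random seed of the algorithm. A query with $y$-block $y_i$ reveals exactly $P\sG(\kappa_{y_i}-\kappa_0)$. Apply Gram--Schmidt to the vectors $\kappa_{y_i}-\kappa_0$ as they arrive, obtaining $e_1,e_2,\dots$. Discard queries that add no new direction, and add queries at the end so that there are exactly $N$ directions. This is possible because the vectors $\kappa_y-\kappa_0$ span a space of dimension at least $m$.

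The transcript is equivalent to the sequence $w_i=P\sG e_i$. Given $P$ and $w_1,\dots,w_i$, the restriction of $\sG$ to the orthogonal complement of $e_1,\dots,e_i$ is still standard Gaussian, by induction on $i$. In particular, given $P$, the vectors $w_i$ are independent with law $\mathcal N(0,P)$.

For the first claim, fix a query of the original algorithm, with $y$-block $y$. Extend the directions seen before it to an orthonormal basis of their span together with $\mathcal U_y$. Given $P$, the images of this basis under $P\sG$ are an initial segment of a sequence of $N+2J$ independent $\mathcal N(0,P)$ vectors. Thus $y\notin\mathcal S$ with probability at most $e^{-n/2}$. Take a union bound.

For the second claim, decompose $\kappa_0$ along $\operatorname{span}\{e_i\}$ and its orthogonal complement. The component in the complement has the form $\kappa_0+\sum_ic_i(\kappa_{y_i}-\kappa_0)$. This matrix has trace one and rank at most $N+1$, so its squared Hilbert--Schmidt norm is at least $1/(N+1)$. (This is the inequality of~\cite{Vyb20}.) It follows that
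\[
\mu=\wh\mu+\sqrt v\,P\zeta\,,
\]
where $\wh\mu$ and $v\ge v_0$ are determined by the transcript, and $\zeta$ is a standard Gaussian independent of $P$ and the transcript.

Let $\mathcal W=\operatorname{span}\{w_i\}$, which has dimension $N$ almost surely. By rotation invariance, given the transcript, the range of $P$ is the sum of $\mathcal W$ and a uniformly random subspace of $\mathcal W^\perp$ of dimension $n/2-N$. Let $u$ be the component of $\wh r-\wh\mu$ in $\mathcal W^\perp$. Conditionally on the transcript,
\[
\E|P(\wh r-\mu)|^2\ge\frac{n/2-N}{n-N}\,|u|^2+\frac{v_0n}2\,,\qquad\E|(I-P)(\wh r-\mu)|^2=\frac{n/2}{n-N}\,|u|^2\,.
\]
Averaging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the algorithm has $W_2$ error at most $\ep$ for every admissible field. We first show that
\begin{equation}\label{eq:transfer}
\Bigl(\E\,W_2^2\bigl(\law(\wh r\mid P,\sG),\ \law(r_0\mid P,\sG)\bigr)\Bigr)^{1/2}\le\ep':=\ep+Cd^2e^{-cn}\,.
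\end{equation}
Given $(P,Y)$, the vector $r_0$ is a centered Gaussian with covariance at most $CI$. So projecting $r_0$ onto the ball of radius $d$ costs $O(d^2e^{-cn})$ in $L^2$. After this projection, the failure event of Lemma~\ref{l:lip} also costs $O(d^2e^{-cn})$.

Outside that event, choose any extension $g$ from Lemma~\ref{l:lip}. The runs with $g$ and with $g_0$ coincide unless the latter makes a query outside $\mathcal S$, whose probability is bounded in Lemma~\ref{l:alg}. The projected output of the run with $g$ is within $\ep$ of the projection of $r_g$ in $W_2$. Finally,
\[
|r_g-r_0|\le\int_0^\infty|\mathsf k(t)|\,\mathbf 1_{\{Y_{-t}\notin\mathcal S\}}\,\bigl(|Y_{-t}|+|g_0(Y_{-t})|\bigr)\,\D t\,.
\]
Since $Y$ is independent of $(P,\sG)$, Cauchy--Schwarz bounds the $L^2$ norm of the right side by $O(d^2e^{-cn})$. None of these bounds depends on the choice of $g$, and together they prove~\eqref{eq:transfer}.

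We may assume that $\ep'\le\sqrt n$, since otherwise the conclusion below is immediate. By~\eqref{eq:transfer}, each $L^2$ norm in Lemma~\ref{l:alg} is within $\ep'$ of the corresponding norm in Lemma~\ref{l:target}. Therefore
\[
\bigl(\sqrt{n+\bar wn/2}+\ep'\bigr)^2\ge\Bigl(1-\frac{2N}n\Bigr)(\sqrt n-\ep')^2+\frac{v_0n}2\,.
\]
Choose $C_0$ large enough that $\bar w\le v_0/2\le1$. Expanding the squares gives
\[
6\,\ep'\sqrt n\ge v_0n/4-2N\,.
\]
We have $v_0\asymp1/(N^2\log N)$. Also, $n\asymp d/N$ in the underdamped case and $n\asymp d$ in the overdamped case. In the stated ranges of $N$, it follows that $N\le v_0n/16$ for large $d$, and hence $\ep'\ge v_0\sqrt n/48$. The term $Cd^2e^{-cn}$ is negligible because $n\ge\sqrt d$. Thus
\[
\ep\gtrsim\frac{\sqrt n}{N^2\log N}\,,
\]
which gives both bounds.
\end{proof}

\end{document}
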